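# A Square-Root Law for Repeated Single-Server PIR with Whole Messages as Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kadhe, Garcia, Heidarzadeh, El Rouayheb and Sprintson showed that a user who secretly holds $M$ of a server's $K$ messages can privately retrieve one more by downloading $\lceil K/(M+1)\rceil$ messages. We determine how much of this gain can be sustained over an unending sequence of retrievals. The user keeps at most $M$ whole messages between rounds and may replace them with messages that it decodes. Queries and stored indices do not depend on message contents, decoding is error-free, and the entire demand sequence must be perfectly private. Answers may be nonlinear, and messages may have any length.

We prove that the optimal download per round is $\Theta(K/\sqrt M)$ for all $K\ge 4M$. The lower bounds previously available have order $K/M$. When $M$ is large and $K$ is sufficiently large in terms of $M$, we also determine the constant: the optimum is $(\sqrt2+o(1))K/\sqrt M$. Finally, suppose that the side information is never replaced and must serve $n$ rounds, where $n\mid M$. Then spending $M/n$ messages per round is asymptotically optimal as $M/K\to0$.

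## I. Introduction

Private Information Retrieval (PIR) from a single server requires downloading the whole database if privacy is information-theoretic [2]. Kadhe et al. [1] showed that side information unknown to the server removes this obstacle. Their Partition and Code scheme splits the database into groups of size $M+1$, one of which consists of the demand and the side information, and downloads the sum of each group. They proved this optimal for one retrieval.

Earlier retrievals are one of the sources of side information proposed in [1]. As noted there, using such side information may expose earlier demands. This paper asks what gain remains if the user supplies its own side information and never exposes a demand.

**Example 1 (repeated retrieval).** Let $M=1$ and let $K$ be even. Suppose that the user runs Partition and Code twice with the same side information $X_s$, which is neither of the demands. The server sees two perfect matchings and knows that the two demands are partners of a common index. At most $K$ demand pairs remain possible, so privacy fails. For general $M$, there are three simple remedies.

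1. *Hide the side information.* The MDS scheme of [1] can be repeated forever, at a cost of $K-M$ per round.
2. *Replace it after every use.* Alternate between Partition and Code and a full download, from which new side information is drawn. The average cost exceeds $K/2$.
3. *Ration it.* Let $M=m^2$. After a full download, keep $m$ independent random sets of $m$ messages, and spend one set in each of the next $m$ rounds. The average cost is about $2K/\sqrt M$. ∎

We show that rationing is optimal up to a constant factor, and we find the best constant for large databases.

### A. Our Contributions

We consider a user who carries only whole messages from round to round, and whose queries and stored indices do not depend on message contents. Decoding and privacy are perfect.

First, for $K\ge4M$, we prove that the sustainable gain over a full download is $\Theta(\sqrt M)$, compared with $M+1$ for one retrieval. The converse shows that a random sample of indices that the user does *not* hold carries little information. If the answers were short, however, this sample would reveal something about every demand.

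Second, for large $M$ and sufficiently large $K$, we show that the gain is asymptotic to $\sqrt{M/2}$. Our scheme spends half of its download on new side information and half on the current demand. The main task in the converse is to show that the same downloaded symbols cannot usefully serve both purposes.

Third, for side information that is never replaced, we show that the cost per round over $n$ rounds is asymptotic to $K/(M/n+1)$ when $n\mid M$ and $M/K\to0$.

### B. Related Work

The closest work after [1] is the online PIR problem of Kazemi et al. [3]. There the user keeps all earlier answers, only each individual demand is protected, and the converse concerns scalar-linear schemes. Heidarzadeh and Sprintson [4] study one retrieval that leaves part of the side information private for later use.

In PIR with client-side preprocessing [5]–[9], the user stores coded hints, typically parities of many messages. An amortized download of order $K/M$ is then attainable (see, e.g., [9]). Ishai, Shi and Wichs [8] give information-theoretic schemes and a nearly matching lower bound. Hoover, Persiano and Yeo [10] prove bounds of the same order for classes of schemes that use black-box cryptography. To our knowledge, no lower bound of order larger than $K/M$ was known for a renewable memory of whole messages. Our results show that this restriction costs a factor of order $\sqrt M$.

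Our scheme combines Partition and Code with two ideas from the preprocessing literature: renewing hints by streaming the database [5], [7], and hiding indices by random shifts [6]. Like [1], our converses use the acyclic-subgraph bound of index coding [11]. Step 3 of Lemma 2 is a weighted form of the area theorem [12], and the sample that avoids a hidden set was suggested by Karger's cut-counting argument [13]. Section V uses the sunflower lemma [14] and Edmonds's greedy construction for submodular functions [15].

## II. Problem Formulation

Write $[K]=\{1,\dots,K\}$. For a function $h$ on $[K]$ and a set $Y\subseteq[K]$, write $h(Y)=\sum_{s\in Y}h(s)$.

One server stores independent uniform $t$-bit messages $X=(X_1,\dots,X_K)$. Entropies and mutual informations involving messages are measured in units of $t$ bits. The demands $W_1,W_2,\dots$ are independent and uniform on $[K]$, and the user learns $W_i$ at the start of round $i$. The user has private randomness $\Theta$, of which a finite amount is used by any given round. The messages, the demands and $\Theta$ are mutually independent.

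After round $i$ the user holds $X_{S_i}$, where $|S_i|\le M$ and $M\ge1$. A scheme must meet the following requirements.

1. The set $S_0$ is a function of $\Theta$. The query $Q_i$ and the set $S_i$ are functions of $(\Theta,W_1,\dots,W_i)$. The answer to a query $q$ is an arbitrary function $A^q$ of $X$, and $A_i=A^{Q_i}$.
2. The user can decode its demand and its next side information:
$$H(X_{W_i},X_{S_i}\mid A_i,X_{S_{i-1}},\Theta,W_1,\dots,W_i)=0.$$
3. The scheme is jointly private in the following sense.

**Definition 1 (joint privacy).** For every $n$, the vector $(W_1,\dots,W_n)$ is independent of $(Q_1,A_1,\dots,Q_n,A_n,X)$.

We do not charge for the initial side information, the upload, stored indices and randomness, or working memory within a round. Besides having many rounds, the model differs from [1] in two respects. A demand may happen to lie in the side information. Also, [1] permits a query to depend on the contents of the side information, although its schemes do not use this freedom.

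Let $\ell(q)=H(A^q)$. The download in round $i$ is $d_i=\mathbb E\,\ell(Q_i)$. The *sustained download cost* $D(K,M)$ is the infimum of $\limsup_n\frac1n\sum_{i\le n}d_i$ over all $t$ and all schemes. The capacity is $1/D(K,M)$.

We also define $D^{\rm fix}_n(K,M)$ as the infimum of $\frac1n\sum_{i\le n}d_i$ over all $t$ and all $n$-round schemes in which $S_0$ is a uniform $M$-subset and $S_i=S_0$ for every $i$.

## III. Main Results

The theorems refer to the model of Section II. Let $p$ be the largest integer with $\binom p2\le M$.

**Theorem 1.** For all $M\ge1$ and $K\ge4M$,
$$\frac{K}{60\sqrt M}\le D(K,M)\le2\left\lceil\frac Kp\right\rceil\le\frac{3K}{\sqrt M}.$$

Section IV proves both bounds. The next theorem, proved in Section V, shows that $2\lceil K/p\rceil$ is asymptotically optimal for large databases.

**Theorem 2.** For every $\delta>0$ there is $M_0$ such that, for every $M\ge M_0$ and every sufficiently large $K\ge K_0(\delta,M)$,
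$$(\sqrt2-\delta)\frac K{\sqrt M}\le D(K,M)\le(\sqrt2+\delta)\frac K{\sqrt M}.$$

Our last result, proved in Section VI, concerns side information that is never replaced.

**Theorem 3.** Let $n\mid M$. As $M/K\to0$, uniformly in $n$ and $M$,
$$D_n^{\rm fix}(K,M)=(1+o(1))\frac{K}{M/n+1}.$$

## IV. The Square-Root Law

Each converse concerns an arbitrary *window* of $n$ consecutive rounds. We number these rounds $1,\dots,n$ and call the preceding side information index set $S_0$. Put
$$\mathbf W=(W_1,\dots,W_n),\qquad \mathbf Q=(Q_1,\dots,Q_n),\qquad \bar d=\frac1n\sum_i d_i .$$
By privacy, $\mathbf W$ is independent of $\mathbf Q$. By requirement 1, $W_i$ is independent of $(S_{i-1},Q_1,\dots,Q_{i-1})$. A lower bound on $\bar d$ that holds for every window also holds for $D(K,M)$.

An *execution* is a value of the user's randomness and of all demands up to the end of the window. It fixes all queries and index sets, and it leaves $X$ uniform.

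**Proposition 1.**

1. In every execution, $X_{W_i}$ and $X_{S_i}$ are functions of $(A^{Q_i},X_{S_{i-1}})$.
2. Suppose that $J\subseteq[K]$ can be ordered so that each $X_s$, $s\in J$, is a function of $A^q$, $X_{[K]\setminus J}$ and the earlier messages of $J$. Then $\ell(q)=|J|+I(A^q;X_{[K]\setminus J})$.

*Proof.* The first claim is requirement 2. For the second, successive decoding gives $I(A^q;X_J\mid X_{[K]\setminus J})=|J|$. Now apply the chain rule to $\ell(q)=I(A^q;X)$. ∎

### A. Converse for Theorem 1

Let $T=S_0\cup\dots\cup S_{n-1}$. This set may be much larger than $M$, so we first discount the messages that the answers reveal. A *weighting with deficit $\Delta$* is a function $h:[K]\to[0,1]$, determined by $\mathbf Q$, such that $h(T)\le M$ in every execution and $\mathbb E[K-h([K])]\le\Delta$.

**Lemma 1.** Every window has a weighting with deficit $n\bar d$.

*Proof.* For fixed queries $q_1,\dots,q_n$, let $\mathbf A=(A^{q_1},\dots,A^{q_n})$ and define
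$$h(s)=H(X_s\mid X_1,\dots,X_{s-1},\mathbf A).$$
Then $h([K])=K-H(\mathbf A)\ge K-\sum_i\ell(q_i)$. In any execution with these queries, Proposition 1 shows by induction that $X_T$ is a function of $(\mathbf A,X_{S_0})$. Hence $h(T)\le H(X_T\mid\mathbf A)\le M$. ∎

For $0<\beta\le c$, define
$$\psi(c,\beta)=c-\beta-\beta\ln(c/\beta).$$
This function increases with $c$ and decreases with $\beta$.

**Lemma 2.** Let $\rho=M/K\le1/2$, and suppose that the window has a weighting with deficit $\Delta$. Put
$$c=(1-\rho)\rho^{\rho/(1-\rho)},\qquad \beta=\frac{M+\Delta}{K},\qquad \gamma=\frac{M}{(1-\rho)n}.$$
If $\beta\le c$, then $\bar d\ge K\psi(c,\beta)/(\gamma+1)$.

*Proof.* Let $V_s$, $s\in[K]$, be new independent uniform variables on $[0,1]$. Put $\tau_s=V_s/h(s)$ if $s\notin T$ and $h(s)>0$, and $\tau_s=\infty$ otherwise. For $0\le u<1$, define
$$Z_u=\{s:\tau_s<u\},$$
$$L_i(u)=\{w: X_w\text{ is a function of }A^{Q_i}\text{ and }X_{[K]\setminus(Z_u\cup\{w\})}\}.$$
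The list $L_i(u)$ is determined by $(Q_i,Z_u)$. Let $e_i(u)=\mathbb E|L_i(u)|/K$, and let $\bar e(u)$ be its average over $i$. In Steps 1 and 2, information is measured in nats.

*Step 1: the sample carries little information.* Given $\mathbf Q$, let $\nu$ be the law of $\{s\in[K]:V_s<uh(s)\}$. In a fixed execution, the law of $Z_u$ is $\nu$ conditioned on avoiding $T$. That event has probability
$$\prod_{s\in T}(1-uh(s))\ge(1-u)^{h(T)}\ge(1-u)^M.$$
Thus $\mathbb P(Z_u=z\mid\mathbf W,\mathbf Q)\le(1-u)^{-M}\nu(z)$ for all $z$. Since $\nu$ depends only on $\mathbf Q$, this gives $I(\mathbf W;Z_u\mid\mathbf Q)\le-M\ln(1-u)$. The demands are independent of each other and jointly independent of $\mathbf Q$, so
$$\sum_i I(W_i;\mathbf Q,Z_u)\le I(\mathbf W;\mathbf Q,Z_u)\le-M\ln(1-u).\tag{1}$$

*Step 2: the lists must be long.* The set $Z_u$ avoids $S_{i-1}$. By Proposition 1, $W_i\in L_i(u)$ whenever $W_i\notin S_{i-1}$. Hence $\alpha=\mathbb P(W_i\in L_i(u))\ge1-\rho$. If $W_i$ were independent of $(\mathbf Q,Z_u)$, this probability would be $e_i(u)$. Writing $h_2$ for binary entropy, data processing gives
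$$I(W_i;\mathbf Q,Z_u)\ge\alpha\ln\frac1{e_i(u)}-h_2(\alpha)\ge(1-\rho)\ln\frac c{e_i(u)}.$$
Here we used $h_2(\alpha)\le h_2(\rho)=-(1-\rho)\ln c$. By (1) and the AM–GM inequality,
$$\bar e(u)\ge c(1-u)^\gamma.\tag{2}$$

*Step 3: long lists require long answers.* Fix an execution and let
$$J=\{s:\tau_s<1,\ s\in L_i(\tau_s)\}.$$
Ordered by decreasing $\tau_s$, this set almost surely satisfies the hypothesis of Proposition 1(2). Therefore $|J|\le\ell(Q_i)$.

Whether $s\in L_i(u)$ does not depend on $\tau_s$. For $s\notin T$, the variable $\tau_s$ has density $h(s)$ on $[0,1]$. It follows that
$$\mathbb P(s\in J)=h(s)\int_0^1\mathbb P(s\in L_i(u))\,du\qquad(s\notin T).$$
Summing over $s$ and averaging over executions gives
$$\int_0^1\mathbb E\,h(L_i(u)\setminus T)\,du\le d_i.\tag{3}$$

*Step 4: combining the bounds.* Every set $Y$ satisfies $|Y|\le h(Y\setminus T)+h(T)+K-h([K])$. Hence the integrand in (3) is at least $K(e_i(u)-\beta)$. It is also nonnegative. Let $v_0=(\beta/c)^{1/\gamma}$. Averaging (3) over $i$ and using (2), we obtain
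$$\frac{\bar d}K\ge\int_{v_0}^1(cv^\gamma-\beta)\,dv=\frac{c-\beta-\beta\gamma(1-v_0)}{\gamma+1}.$$
Finally, $\gamma(1-v_0)\le-\gamma\ln v_0=\ln(c/\beta)$. ∎

**Corollary 1 (Converse of Theorem 1).** If $K\ge4M$, then $D(K,M)\ge K/(60\sqrt M)$.

*Proof.* Take $n=\lceil\sqrt M\rceil\le2\sqrt M$, and suppose that some window has $\bar d<K/(60\sqrt M)$. Lemma 1 gives $\beta\le\frac14+\frac1{30}<0.284$. The quantity $c=\exp(-h_2(\rho)/(1-\rho))$ decreases with $\rho$, so $\rho\le1/4$ gives $c>0.472$. Moreover, $\psi(0.472,0.284)>0.043$ and $\gamma+1\le\frac73\sqrt M$. Lemma 2 now gives $\bar d>0.018K/\sqrt M$, a contradiction. ∎

### B. Achievability for Theorem 1

Let $g=\lceil K/p\rceil$. Arrange the messages in an array $(X_{j,k})$ with $j\in\mathbb Z_p$ and $k\in\mathbb Z_g$, padding with zeros. For each round $i$, the user has independent uniform variables $v_i\in\mathbb Z_g^p$ and $z_i\in\mathbb Z_g$.

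**Stream and Code PIR Scheme:** At the start of round $i$, the user holds $X_{j,v_i(j)}$ for each row $j\not\equiv i\pmod p$. Let the demand be $X_{j^*,k^*}$.

*Step 1.* The user forms $v_i'$ by replacing entry $j^*$ of $v_i$ with $k^*$. It sends the round number and the vector $Q_i=v_i'+(z_i,\dots,z_i)$.

*Step 2.* The server returns row $i\bmod p$ and the $g$ bitwise sums
$$\sum_{j\in\mathbb Z_p}X_{j,\,Q_i(j)-y},\qquad y\in\mathbb Z_g.$$

*Step 3.* The user decodes its demand from the sum with $y=z_i$, and discards the messages reserved for round $i$. From the downloaded row $j=i\bmod p$, it stores $X_{j,v_{i+r}(j)}$ for $r=1,\dots,p-1$.

The initial side information consists of the entries that rounds $i\le0$ would have stored.

**Lemma 3 (Achievability of Theorem 1).** Stream and Code is jointly private, stores at most $M$ messages, and downloads at most $2\lceil K/p\rceil$ messages per round.

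*Proof.* The sum with $y=z_i$ equals $X_{j^*,k^*}+\sum_{j\ne j^*}X_{j,v_i(j)}$. Each interfering term is either stored or in the downloaded row, so the user can decode. After any round, the last $p-1$ downloaded rows contribute at most $p-1,p-2,\dots,1$ stored messages. The total is at most $\binom p2\le M$.

For a fixed demand, the map from $(z_i,(v_i(j))_{j\ne j^*})$ to $Q_i$ is a bijection of $\mathbb Z_g^p$. Thus, for every demand sequence, the queries are independent, uniform and independent of $X$. This proves joint privacy. Each answer has $2g$ symbols of $t$ bits. ∎

Since $p(p+1)>2M$, we have $p>\sqrt M$. Hence $2\lceil K/p\rceil\le3K/\sqrt M$ for $K\ge4M$, which completes the proof of Theorem 1.

## V. The Exact Constant for Large Databases

### A. Dividing the Memory Among the Demands

We first show that, for large $K$, different demands rely on disjoint parts of the memory.

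Fix the queries of a window and a set $B\subseteq[K]$, whose messages are treated as known. A *plan for $(i,w)$* is a sequence $P=(P_0,\dots,P_{i-1})$ of subsets of $[K]\setminus B$ such that:

- $X_{P_l}$ is a function of $(A_l,X_{P_{l-1}\cup B})$ for $1\le l<i$;
- $X_w$ is a function of $(A_i,X_{P_{i-1}\cup B})$.

**Definition 2.** The queries are *$\varepsilon$-local* if there are a set $B$ with $|B|\le\varepsilon K$ and sets $N_i(w)\subseteq[K]$ with the following two properties. A plan for $(i,w)$ is called *admissible* if $P_{i-1}\subseteq N_i(w)$.

- **(L1)** For each $w$, the sets $\{w\},N_1(w),\dots,N_n(w)$ are pairwise disjoint.
- **(L2)** For all $\Omega_1,\dots,\Omega_n\subseteq[K]$ of size at least $\varepsilon K$, there are $w_i\in\Omega_i$ and admissible plans $P^i$ for $(i,w_i)$ such that
$$\sum_{i>j}|P^i_j|\le M\qquad(0\le j<n).\tag{4}$$

We use the sunflower lemma [14] in the following form. For all $m$ and $k$ there is $r_0(m,k)$ such that every list of more than $r_0$ sets of size at most $m$, with repetitions allowed, has $k$ members whose pairwise intersections are all equal. These members form a *sunflower*. Their common intersection is the *kernel*, and their remainders are the *petals*.

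**Lemma 4.** Fix $M$, $n$ and $\varepsilon\in(0,1)$. As $K\to\infty$, the queries of a window are $\varepsilon$-local with probability $1-o(1)$, uniformly over message lengths, schemes and windows.

*Proof.* Put $m=nM$ and $\eta=K^{-1/4}$. The set $\Sigma_i=\{(s,j):0\le j<i,\ s\in S_j\}$ has at most $m$ elements. Let $\mathcal D_{i,w}$ be its conditional law given $Q_1,\dots,Q_i$ and $W_i=w$. By privacy, this law is defined for every $w$.

Call a pair $(s,j)$ *frequent* if a sample from $\mathcal D_{i,w}$ contains it with probability at least $\eta$. Let $E_i(w)$ be the set of first coordinates of the frequent pairs, so that $|E_i(w)|\le mK^{1/4}$. Define
$$\Gamma_i(w)=\{w\}\cup\bigcup_{1\le j<i}E_j(w),\qquad N_i(w)=E_i(w)\setminus\Gamma_i(w).$$
Then (L1) holds.

For $i\le n+1$, let $O_i$ be the set of indices that lie in $\Gamma_i(w)$ for more than $\sqrt K$ values of $w$. Both $\Gamma_i$ and $O_i$ are determined by $Q_1,\dots,Q_{i-1}$. Moreover, $O_i\subseteq O_{n+1}$ and $|O_{n+1}|=O(K^{3/4})$. Let $B'$ contain each index with probability $\varepsilon/2$, independently of everything else, and put $B=B'\cup O_{n+1}$.

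We claim that each of the following events has probability $1-o(1)$.

(a) The sets $E_i(W_i)\setminus B$, $i\in[n]$, are pairwise disjoint.

(b) For every $i$, the set $S_{i-1}\setminus B$ avoids $\Gamma_i(W_i)$.

(c) For every $i$, the support of $\mathcal D_{i,W_i}$ contains a set $\Sigma_i'$ such that each $(s,j)\in\Sigma_i'$ with $s\notin B'$ is frequent and belongs to $\Sigma_i$.

For (a), condition on $\mathbf Q$ and $W_i$. Any other demand $W_{i'}$ is still uniform. Thus a given element of $E_i(W_i)\setminus O_{n+1}$ lies in $E_{i'}(W_{i'})$ with probability at most $K^{-1/2}$. A union bound gives failure probability $O(K^{-1/4})$.

For (b), recall that $W_i$ is independent of $(S_{i-1},Q_1,\dots,Q_{i-1})$. Hence $S_{i-1}\setminus O_i$ meets $\Gamma_i(W_i)$ with probability at most $MK^{-1/2}$.

For (c), fix $k\ge2$ and $r$, and condition on $Q_1,\dots,Q_i,W_i$. Add $r-1$ independent samples from $\mathcal D_{i,W_i}$ to the true sample $\Sigma_i$. At most $r_0(m,k)$ of these $r$ samples lie in no sunflower of $k$ samples. By symmetry, $\Sigma_i$ lies in such a sunflower except with probability $r_0/r$. The probability that $\Sigma_i$ shares an infrequent pair with another sample is at most $rm\eta$. Outside these two events, the kernel consists of frequent pairs of $\Sigma_i$.

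Each index $s$ occurs in at most $n$ petals. We can therefore greedily choose at least $k/(mn)$ petals whose sets of first coordinates are pairwise disjoint. These sets lie inside $B'$ independently, each with probability at least $(\varepsilon/2)^m$. If one of them does, the corresponding sample serves as $\Sigma_i'$. The total failure probability is at most
$$\frac{r_0(m,k)}r+rm\eta+\bigl(1-(\varepsilon/2)^m\bigr)^{k/(mn)}.$$
This is arbitrarily small when $k$, then $r$, and then $K$ are taken large. The claim follows.

When (a)–(c) hold, put $P^i_j=\{s\notin B:(s,j)\in\Sigma_i'\}$. The set $\Sigma_i'$ occurs in an execution with the same $Q_1,\dots,Q_i,W_i$, so $P^i$ is a plan for $(i,W_i)$ by Proposition 1. By (c), $P^i_j\subseteq(S_j\cap E_i(W_i))\setminus B$. Then (b) gives admissibility, and (a) gives (4).

Given $(\mathbf Q,B')$, the vector $\mathbf W$ is uniform. By Markov's inequality, with probability $1-o(1)$ fewer than $(\varepsilon K)^n$ demand vectors lack admissible plans satisfying (4). This implies (L2). Also $|B|\le\varepsilon K$ with probability $1-o(1)$. ∎

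### B. Converse for Theorem 2

Fix $\varepsilon\le1/40$ with $1/\varepsilon$ an integer. Set
$$R=8/\varepsilon^2,\qquad b=\lceil\varepsilon\sqrt M/8\rceil,\qquad n=Rb,\qquad L=n/\sqrt M.$$
For large $M$ we have $1/\varepsilon\le L\le2/\varepsilon$.

**Lemma 5.** Let $M$ be sufficiently large in terms of $\varepsilon$, and let $K\ge1/\varepsilon$. If $q_1,\dots,q_n$ are $\varepsilon$-local, then
$$\sum_{i=1}^n\ell(q_i)\ge(\sqrt2-33\varepsilon)LK.$$

*Proof.* Write $A_i=A^{q_i}$ and $\ell_i=\ell(q_i)$. We may assume that $\sum_i\ell_i\le2LK$. Take $B$ and $N_i(w)$ from Definition 2, and put
$$f_i(Y)=I(A_i;X_{Y\cup B})=|Y\cup B|-H(X_{Y\cup B}\mid A_i).$$
This function is supermodular and takes values in $[0,\ell_i]$. Adding an element to $Y$ increases it by an amount in $[0,1]$.

Divide the window into $R$ blocks of $b$ consecutive rounds, and set
$$G=\frac{2R\sqrt M}{\varepsilon},\qquad \kappa=\frac{\varepsilon\sqrt M}{R}.$$

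*Step 1: a small set generates few messages within a block.* For block $k$, let $\mathbf A$ denote its answers, and let $\mathrm{cl}(Y)$ index the messages that are functions of $(\mathbf A,X_Y)$. Start with $B_k=B$. While some $Y$ satisfies $|\mathrm{cl}(B_k\cup Y)\setminus B_k|>2|Y|$, replace $B_k$ by $\mathrm{cl}(B_k\cup Y)$.

A replacement increases $H(X_{B_k}\mid\mathbf A)$ by at most $|Y|$. It therefore increases $I(\mathbf A;X_{B_k})$ by at least half the number of indices added. At termination,
$$|B_k|\le\varepsilon K+2\sum_{l\in\text{block }k}\ell_l,\qquad |\mathrm{cl}(B_k\cup Y)\setminus B_k|\le2|Y|\ \text{ for all }Y.\tag{5}$$

*Step 2: splitting each answer.* We construct a random set $F$ for block $k$. The information that an answer gives about $X_F$ will account for new side information. The rest of the answer will account for the current demand.

Assign a number $x_U\ge0$ to every $U\subseteq[K]$ with $|U|\le G$. Select these sets independently with probabilities $1-e^{-x_U}$, and let $F$ be the union of $B_k$ and the selected sets. Choose $x$ to maximize
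$$\Phi(x)=\sum_{l\in\text{block }k}\mathbb E f_l(F)-\kappa\sum_Ux_U.$$
A maximum exists because the first term is bounded and continuous. Since $\Phi(x)\ge\Phi(0)\ge0$, we have $\sum_Ux_U\le2LK/\kappa$.

The derivative of $\mathbb Ef_l(F)$ with respect to $x_U$ is $\mathbb E[f_l(F\cup U)-f_l(F)]$. Optimality therefore gives
$$\sum_{l\in\text{block }k}\mathbb E[f_l(F\cup U)-f_l(F)]\le\kappa\qquad\text{whenever }|U|\le G.\tag{6}$$

Put $\lambda(w)=\sum_{U\ni w}x_U$ and $\lambda(w,s)=\sum_{U\ni w,s}x_U$. Let $\Lambda=8R^2/\varepsilon^4$, which depends only on $\varepsilon$. Then
$$\sum_w\lambda(w)\le\frac{2LKG}{\kappa}\le\varepsilon\Lambda K,\qquad \sum_s\lambda(w,s)\le G\lambda(w).\tag{7}$$

From now on, $F$, $B_k$ and $\lambda$ refer to the block of the round under discussion. Define
$$\sigma_l=\frac{\mathbb Ef_l(F)}K\in[0,1],\qquad \sigma=\sum_{l=1}^n\sigma_l\le2L.$$

*Step 3: pricing the messages.* We define prices $a_l:[K]\to[0,1]$, starting from $a_0\equiv1$. In Stream and Code, the appropriate price of a message is proportional to the time since its row was downloaded.

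For round $l$, the function $\phi(Y)=\mathbb Ef_l(Y\cap F)$ is supermodular and has increments in $[0,1]$. Order $[K]$ by nondecreasing $a_{l-1}$. Let $r_l(s)$ be the increment of $\phi$ when $s$ is added to its predecessors. Then $r_l([K])\le\sigma_lK$. Put
$$a_l(s)=\min\{1,\ \sigma_l+(1-r_l(s))a_{l-1}(s)\}.$$

We claim that for all $l$ and all $x\in[0,1]$,
$$\frac1K\sum_s\min\{a_l(s),x\}\ge x-\frac{x^2}2.\tag{8}$$
This is clear if $l=0$ or $x\le\sigma_l$. Otherwise, let $y=x-\sigma_l$. Then
$$\min\{a_l(s),x\}\ge\sigma_l+\min\{a_{l-1}(s),y\}-r_l(s)y.$$
By induction, the average of the right side is at least $\sigma_l+y-y^2/2-\sigma_ly\ge x-x^2/2$. This proves (8). In particular, the average price is always at least $1/2$.

*Step 4: expensive messages require memory.* Consider a plan $P$ for $(i,w)$ and a round $1\le l<i$. Put
$$U_l=P_{l-1}\cup P_l,\qquad \zeta_l=\mathbb E[f_l(F\cup U_l)-f_l(F)].$$
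Supermodularity gives $\phi(U_l)\ge f_l(U_l)-\zeta_l$, and monotonicity gives $\phi\le f_l$. For $\theta\in[0,1]$, the set $Y=\{s:a_{l-1}(s)\le\theta\}$ is an initial segment of the order in Step 3. Hence
$$\begin{aligned}
r_l(U_l\setminus Y)&\ge\phi(Y\cup U_l)-\phi(Y)\\
&\ge\phi(U_l)-\phi(U_l\cap Y)\\
&\ge f_l(U_l)-f_l\bigl(P_{l-1}\cup(U_l\cap Y)\bigr)-\zeta_l\\
&=|U_l\setminus(P_{l-1}\cup Y)|-\zeta_l.
\end{aligned}$$
The first two lines use supermodularity. The last holds because $U_l$ avoids $B$ and $X_{U_l}$ is a function of $(A_l,X_{P_{l-1}\cup B})$. Consequently,
$$\sum_{s\in P_l\setminus Y}(1-r_l(s))\le|P_{l-1}\setminus Y|+\zeta_l.$$
Integrating over $\theta$ and using the definition of $a_l$, we obtain
$$a_l(P_l)\le\sigma_l|P_l|+a_{l-1}(P_{l-1})+\zeta_l.\tag{9}$$

Set $\sigma_0=1$ and define
$$\operatorname{cost}(P)=\sum_{j=0}^{i-1}\Bigl(\sigma_j+\frac1R\mathbf 1[b\text{ divides }j]\Bigr)|P_j|.$$
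Suppose that $\operatorname{cost}(P)\le\sqrt M/\varepsilon$. Then $|P_j|\le G/2$ whenever $b$ divides $j$, that is, at the start of each block. By (5), the sets $U_l$ of block $k$ together contain at most $G$ indices outside $B_k$. By (6) and monotonicity, their terms $\zeta_l$ sum to at most $\kappa$. Summing (9) over $l$ gives
$$a_{i-1}(P_{i-1})\le\operatorname{cost}(P)+\varepsilon\sqrt M.\tag{10}$$

*Step 5: choosing plans.* Let $c_i(w)$ be the least cost of an admissible plan for $(i,w)$, or $\infty$ if there is none. Let $\Omega_i$ consist of $\lceil\varepsilon K\rceil$ indices with the largest values of $c_i$, and put $C_i=\min_{w\in\Omega_i}c_i(w)$. The coefficients in the definition of cost, over $0\le j<n$, sum to at most $\sigma+2$. Thus (L2) gives
$$\sum_iC_i\le M(\sigma+2)\le4n\sqrt M.\tag{11}$$

Call $(i,w)$ *good* if it satisfies all five conditions below. The table bounds the number of pairs for which each condition is the first to fail.

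| Condition | Pairs lost | Reason |
|---|---|---|
| $w\notin\Omega_i$ | $2\varepsilon nK$ | $K\ge1/\varepsilon$ |
| $C_i\le\sqrt M/\varepsilon$ | $4\varepsilon nK$ | (11) |
| $w\notin B_k$ | $2\varepsilon nK$ | (5) and $4L/R\le\varepsilon$ |
| $\lambda(w)\le\Lambda$ | $\varepsilon nK$ | (7) |
| $\sum_{s\in N_i(w)}\lambda(w,s)\le M^{1/4}$ | $\varepsilon nK$ | (L1) and (7) |

For the last row, fix a block and an index $w$ with $\lambda(w)\le\Lambda$. The sets $N_i(w)$ are disjoint, so the condition fails in at most $G\Lambda M^{-1/4}$ rounds of the block. This is at most $\varepsilon b$ for large $M$.

Let $y_i=\frac1K\sum a_{i-1}(w)$, where the sum is over all $w$ with $(i,w)$ good. Let $\theta_i$ be the fraction of indices $w$ left out. By (8), $2y_i\ge1-2\theta_i$, and hence $\sqrt{2y_i}\ge1-2\theta_i$. Since $\sum_i\theta_i\le10\varepsilon n$,
$$\sum_i\sqrt{y_i}\ge\frac{(1-20\varepsilon)n}{\sqrt2}.\tag{12}$$

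For each good pair, choose an admissible plan of cost at most $C_i$, and call its last set $T_i(w)$. By (10),
$$a_{i-1}(T_i(w))\le C_i+\varepsilon\sqrt M.$$

*Step 6: serving the current demand.* Fix a round $i$ and draw $F$. Give each index $s$ an independent exponential clock with rate
$$\xi(s)=a_{i-1}(s)\,e^{\lambda(s)}\,\mathbf 1[s\notin F].$$
A clock with rate zero never rings. Let $J$ consist of the indices $w$ such that $(i,w)$ is good and the clock of $w$ rings before every clock in $T_i(w)$. Note that $w\notin T_i(w)$ by (L1).

The set $J$ avoids $F$, which contains $B$. Ordered by decreasing ringing time, it satisfies the hypothesis of Proposition 1(2). Therefore
$$\ell_i\ge f_i(F)+|J|.\tag{13}$$

Let $(i,w)$ be good. Then $\mathbb P(w\notin F)=e^{-\lambda(w)}$. For every $s$, we have $\mathbb P(s\notin F\mid w\notin F)\le e^{-\lambda(s)+\lambda(w,s)}$ and $\lambda(w,s)\le\Lambda$. Hence
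$$\mathbb E[\xi(s)\mid w\notin F]\le a_{i-1}(s)e^{\lambda(w,s)}\le a_{i-1}(s)+e^\Lambda\lambda(w,s).$$
Since $T_i(w)\subseteq N_i(w)$, it follows for large $M$ that
$$\begin{aligned}\mathbb E[\xi(w)+\xi(T_i(w))\mid w\notin F]&\le C_i+\varepsilon\sqrt M+e^\Lambda(1+M^{1/4})\\&\le C_i+2\varepsilon\sqrt M.\end{aligned}$$
If $a_{i-1}(w)>0$, Jensen's inequality now gives
$$\mathbb P(w\in J)=\mathbb E\left[\frac{a_{i-1}(w)}{\xi(w)+\xi(T_i(w))}\,\middle|\,w\notin F\right]\ge\frac{a_{i-1}(w)}{C_i+2\varepsilon\sqrt M}.$$
The resulting bound is trivial if $a_{i-1}(w)=0$. Taking expectations in (13), we conclude that
$$\frac{\ell_i}K\ge\sigma_i+\frac{y_i}{C_i+2\varepsilon\sqrt M}.$$

*Step 7: summing over the window.* By the Cauchy–Schwarz inequality, (11) and (12),
$$\frac1K\sum_i\ell_i\ge\sigma+\frac{(1-20\varepsilon)^2L^2}{2(\sigma+2+2\varepsilon L)}.$$
By the AM–GM inequality, the right side is at least $\sqrt2(1-20\varepsilon)L-2-2\varepsilon L$. Since $L\ge1/\varepsilon$, this is at least $(\sqrt2-33\varepsilon)L$. ∎

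**Corollary 2 (Converse of Theorem 2).** For $M$ sufficiently large in terms of $\varepsilon$,
$$\liminf_{K\to\infty}\frac{D(K,M)}K\ge\frac{\sqrt2-33\varepsilon}{\sqrt M}.$$

*Proof.* By Lemmas 4 and 5, every window of length $n$ satisfies $n\bar d\ge(1-o(1))(\sqrt2-33\varepsilon)LK$, uniformly over schemes. Divide by $n=L\sqrt M$. ∎

Choosing $33\varepsilon<\delta$ gives the lower bound in Theorem 2.

### C. Achievability for Theorem 2

The inequality $p(p+1)>2M$ implies $p>\sqrt{2M}-\frac12$. By Lemma 3,
$$D(K,M)\le\frac{2K}{\sqrt{2M}-1/2}+2.$$
This is at most $(\sqrt2+\delta)K/\sqrt M$ when $M$, and then $K$, are sufficiently large. ∎

## VI. Side Information That Is Never Replaced

**Corollary 3 (Converse of Theorem 3).** As $M/K\to0$, uniformly in $n$,
$$D_n^{\rm fix}(K,M)\ge(1-o(1))\frac K{M/n+1}.$$

*Proof.* Here $T=S_0$, so $h\equiv1$ is a weighting with deficit $0$. For small $\rho=M/K$, Lemma 2 gives
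$$\bar d\ge(1-\rho)\,\psi(c,\rho)\,\frac{K}{M/n+1}.$$
The factor $(1-\rho)\psi(c,\rho)$ depends only on $\rho$, and it tends to $1$ as $\rho\to0$. ∎

For achievability we use [1, Lemma 3]. If the side information is uniform among the $m$-subsets that avoid the demand, then Partition and Code downloads $\lceil K/(m+1)\rceil$ messages, and the law of its query does not depend on the demand.

**Lemma 6 (Achievability of Theorem 3).** If $M=nm<K$, then $D_n^{\rm fix}(K,M)\le\lceil K/(m+1)\rceil$.

*Proof.* Draw independent uniform $m$-subsets $Y_1,\dots,Y_n$ of $[K]$, and extend their union uniformly to an $M$-subset. By symmetry, the result is a uniform $M$-subset. A user holding a uniform $S_0$ can therefore sample $Y_1,\dots,Y_n\subseteq S_0$ from the corresponding conditional law, and these sets are unconditionally independent and uniform.

In round $i$, if $W_i\notin Y_i$, the user runs Partition and Code with side information $X_{Y_i}$. Otherwise it already has its demand, and it sends an independent sample from the same query law. For every demand sequence, the queries are independent and have this common law. Joint privacy follows. ∎

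The rounding in Lemma 6 changes the cost by a factor of at most $1+(M+1)/K$. This completes the proof of Theorem 3.

## VII. Conclusion

Side information consisting of $M$ whole messages reduces the cost of one private retrieval by a factor of about $M+1$. We showed that, under perfect joint privacy and with content-independent queries and stored indices, the factor that can be sustained is $\Theta(\sqrt M)$ for $K\ge4M$. It is asymptotic to $\sqrt{M/2}$ when $M$ is large and $K$ is sufficiently large in terms of $M$.

The sunflower argument requires a very large database, and we do not know whether the same constant holds when $K$ is polynomial in $M$. The range $M>K/4$ and the optimal constant under imperfect privacy are also left open.
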